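# A ONE-INEQUALITY PROOF OF THE SAMPLE SIZE THEOREM FOR BANDIT BASED ETHICAL CLINICAL TRIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the BBECT design of Abdulla and Ramprasath, the bandit algorithm UCB1 assigns patients to a new drug (ND) or to the standard of care (SOC), and the more frequently assigned treatment is recommended. Their main theorem supplies a trial size and a quota of SOC patients that is unlikely to be exceeded. We prove it by one application of Hoeffding's inequality to the difference of the two sample means, followed by a union bound. No splitting into events and no time-dependent parameters are needed. The same inequality gives a closed-form error bound that confirms, and lowers, every tabulated BBECT sample size. We also show that a condition on the SOC count, assumed in the original proof but omitted from the displayed statement, cannot be dropped.

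## 1 INTRODUCTION

A two-armed stochastic bandit returns the reward $Y_i^k\in[0,1]$ when arm $k\in\{1,2\}$ is pulled for the $i$-th time. All rewards are independent, those of arm $k$ have a common law with mean $\mu_k$, and $\Delta=\mu_1-\mu_2>0$. Write $\bar Y_m^k$ for the average of $Y_1^k,\dots,Y_m^k$, and $s_t^k$ for the number of pulls of arm $k$ in the first $t$ rounds. The empirical mean and the exploration bonus of arm $k$ are
$$\bar X_t^k=\bar Y^k_{s_t^k},\qquad c_t^k=\sqrt{\frac{2\log t}{s_t^k}}.$$
UCB1 (Auer et al. 2002) begins with one pull of each arm, which we call the *ordinary start*. In each later round $t+1$ it pulls an arm maximizing the index $\bar X_t^k+c_t^k$. It can therefore choose the inferior arm only on the event
$$A_t=\{\bar X_t^1+c_t^1\le \bar X_t^2+c_t^2\}.$$

In BBECT (Abdulla and Ramprasath 2021), arm 1 is ND, arm 2 is SOC, and the most played arm is recommended after $N$ patients. A Type-2 error is thus a matter of SOC being assigned too often. Theorem 1 of that paper states that for each $\beta\in(0,1)$ one can choose $N$ and a quota $L_0$ with
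$$N\ge 2L_0,\qquad L_0=\frac{2(r_0+1)^2\log N}{\Delta^2},\qquad r_0<1, \tag{1}$$
such that
$$\sum_{t=L_0+1}^N P(A_t)<1-\beta. \tag{2}$$
The requirement $r_0<1$ puts the quota below the classical value $8\log N/\Delta^2$.

Inequality (2) concerns rounds in which SOC has already filled its quota. The original proof assumes $s_t^2>L_0$. The discussion after it describes, with the arm labels interchanged, a *forced start*: $L_0$ patients receive SOC, one receives ND, and UCB1 then takes over. To cover both formulations we bound
$$S=\sum_{t=L_0+1}^N P\big(A_t\cap\{s_t^2\ge L_0\}\big)$$
for every allocation rule that has tried both arms by round $L_0+1$. Under the forced start, $S$ is exactly the sum in (2).

Section 2 proves the theorem and then treats numerical sample sizes. Section 3 compares the proof with earlier ones and shows that the condition on $s_t^2$ is necessary.

### 1.1 Literature Survey

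Auer et al. (2002) analyse UCB1 with a separate confidence bound for each arm and a union bound over the possible counts. We keep their union bound, together with the standard device of drawing all rewards in advance (see Slivkins 2019, Section 1.3.1). Bubeck et al. (2011) carry that analysis over to the most-played-arm recommendation, and Abdulla and Ramprasath (2021) lower the quota by retuning the two confidence bounds in every round. Another standard argument compares each index with a fixed level near $\mu_1$. It attains the asymptotic constant 2 in place of 8 for a closely related index (Lattimore and Szepesvári 2020, Chapter 8).

The two-sample inequality used below is due to Hoeffding (1963). The closest work in method is that of Kalvit and Zeevi (2020, 2021), to whom we owe the idea of comparing two UCB indices through a tail bound for the difference of the means. They study whether an arm receives more than a fixed fraction of all pulls. The contribution here is the observation that, at a logarithmic quota, this comparison alone proves the BBECT theorem and justifies its sample sizes.

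## 2 ANALYSIS OF STATISTICAL POWER BY A TWO-SAMPLE BOUND

As in a static trial, we work with the centred difference of sample means,
$$D_{m,n}=\bar Y_n^2-\bar Y_m^1+\Delta .$$
The only outside fact needed is Hoeffding's inequality for this sum of $m+n$ independent terms, whose squared ranges add up to at most $1/m+1/n$.

**Lemma 1** (Hoeffding 1963, Theorem 2 and its corollary) For fixed integers $m,n\ge1$ and $z>0$,
$$P\Big(D_{m,n}\ge z\sqrt{\tfrac1m+\tfrac1n}\Big)\le e^{-2z^2}.$$

**Theorem 1** Given $\beta\in(0,1)$, there are positive integers $L_0,N$ and a number $r_0\in(0,1)$, depending only on $\beta$ and $\Delta$, for which (1) holds and $S<1-\beta$.

*Proof.* Put $L_0=\lceil 7\log N/\Delta^2\rceil$, with $N\ge3$ so large that $1/(1-\beta)\le L_0\le N/2$. Define $r_0>-1$ by the equality in (1). Since $\log N/\Delta^2>1$, we have $7\le 2(r_0+1)^2<8$, and so $\sqrt3/2<r_0<1$.

Fix $m\ge1$ and $n\ge L_0$ with $t=m+n\le N$, and write $b=\sqrt{2\log t}$. By (1), $\Delta\ge(r_0+1)b/\sqrt n$. If $A_t$ occurs with $(s_t^1,s_t^2)=(m,n)$, then
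$$D_{m,n}\ \ge\ \Delta+\frac b{\sqrt m}-\frac b{\sqrt n}\ \ge\ \frac b{\sqrt m}+\frac{r_0b}{\sqrt n}\ \ge\ r_0b\sqrt{\frac1m+\frac1n}. \tag{3}$$
By Lemma 1 this has probability at most $t^{-4r_0^2}\le t^{-3}$. Each $t$ admits fewer than $t$ pairs $(m,n)$, so
$$S\le\sum_{t>L_0}t^{-2}<\frac1{L_0}\le1-\beta. \qquad\square$$

To read this as a statement about power, run UCB1 from the ordinary start. If $s_{N+1}^2>L_0$, then SOC was chosen in some round $t+1$ with $s_t^2=L_0$ and $L_0<t\le N$. Hence
$$P(s_{N+1}^2>L_0)\le S.$$
With probability greater than $\beta$, therefore, SOC receives at most $L_0\le N/2$ patients. On the same event ND is strictly the most played arm after $N+1$ patients, and already after $N$ if $N>2L_0$.

The constant 7 was chosen only to make the last series elementary. The numerical designs of Abdulla and Ramprasath (2021) have $N=2L_0$ and $r_0$ near zero, sometimes negative. The first inequality in (3), which merely rearranges $A_t$, handles these as well.

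**Proposition 1** Let $L_0$ be any positive integer, $N=2L_0$ and $\gamma=\min\{\Delta^2,\,4\log N/N\}$. Then
$$S\le\frac{L_0\,e^{-\gamma L_0}}{1-e^{-\gamma}}. \tag{4}$$

*Proof.* Take $m,n,t,b$ as before, and let $d=\min\{b,\Delta\sqrt n\}$. Now $m\le L_0\le n$, so
$$\Delta+b\Big(\frac1{\sqrt m}-\frac1{\sqrt n}\Big)\ \ge\ \frac d{\sqrt n}+d\Big(\frac1{\sqrt m}-\frac1{\sqrt n}\Big)\ =\ d\sqrt{\frac nt}\,\sqrt{\frac1m+\frac1n}.$$
By Lemma 1, the pair $(m,n)$ contributes at most $e^{-2d^2n/t}$ to $S$. We have $n\ge t/2$. Also $(\log t)/t\ge(\log N)/N$, because $(\log x)/x$ decreases for $x\ge3$ and $t=2$ occurs only when $N=2$. Thus
$$\frac{2d^2}{t}=\min\Big\{\frac{4\log t}{t},\ \frac{2n\Delta^2}{t}\Big\}\ge\gamma .$$
Summing $e^{-\gamma n}$ over $1\le m\le L_0$ and $n\ge L_0$ gives (4). $\square$

For example, at $\Delta=0.2$ the published sizes are $N=668$ for error $0.1$ and $N=588$ for error $0.2$. Bound (4) gives $S<0.020$ and $S<0.059$, respectively. Table 1 evaluates (4) at every BBECT size in Table 1 of the original paper, and lists a smaller size that already meets the target. All these designs satisfy (1). The figures concern Type-2 error only.

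Table 1: Sample sizes guaranteeing $S<0.1$, with $L_0=N/2$.

| $\Delta$ | Published $N$ | Bound (4) at that $N$, rounded up | Smaller $N$ with (4) below $0.1$ |
|---|---|---|---|
| 0.10 | 3222 | 0.017 | 2834 |
| 0.15 | 1290 | 0.018 | 1106 |
| 0.20 | 668 | 0.020 | 560 |
| 0.25 | 400 | 0.022 | 328 |
| 0.30 | 262 | 0.024 | 210 |
| 0.35 | 184 | 0.026 | 144 |
| 0.40 | 134 | 0.028 | 102 |
| 0.45 | 102 | 0.030 | 76 |
| 0.50 | 80 | 0.032 | 58 |

## 3 THE PROOF AND STATEMENT COMPARED TO EARLIER ONES

The original proof covers $A_t$ by three events involving parameters $x_t$ and $r_t$. It solves an equation for these parameters to exclude one event, estimates the other two, and arrives at the sum $\sum_t 2t^{-4r_t^2}$. Two further steps would be needed to complete it. First, the sum is evaluated in examples, but is not shown to become arbitrarily small. Second, the tail bounds are weighted by the probabilities of the counts $(s_t^1,s_t^2)$, although conditioning on adaptively chosen counts changes the law of the rewards. In Section 2 the series is $\sum t^{-2}$, and Lemma 1 is applied only at fixed $m,n$, without conditioning.

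The standard arguments of Section 1.1 can also be adapted to give Theorem 1. They place a threshold between the indices, split $A_t$ according to which arm crosses it, and estimate each arm separately. The sharper one, which earns a better asymptotic constant than the theorem asks for, also uses the allocation rule to turn a sum over rounds into a sum over pulls. The single chain (3) replaces all of these steps.

It remains to explain why the condition on $s_t^2$ must be read as it is in $S$. It cannot mean conditioning on $\{s_N^2>L_0\}$ under the ordinary start. That event forces some $A_t$ with $L_0<t<N$, so the conditional sum is at least 1. Nor can the condition be omitted, because UCB1 keeps returning to the inferior arm. The next result, which is not used in Section 2, makes this precise.

**Proposition 2** Let arm 1 be Bernoulli$(1/2)$, let arm 2 always return 0, and run UCB1 from the ordinary start. There is an $\varepsilon>0$ such that $\sum_{t=L+1}^{2L}P(A_t)\ge\varepsilon$ for every integer $L\ge1$. Thus the unrestricted inequality (2) fails for all $N\ge2L_0\ge2$ when $1-\beta\le\varepsilon$.

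*Proof.* Let $B_L=\bigcup_{L<t\le2L}A_t$. If the first $2L$ rewards of arm 1 vanish, UCB1 picks a least played arm up to round $2L$, at which point the indices tie. Hence $P(B_L)>0$ for every $L$, and it suffices to prove $P(B_L)\to1$.

For $t\ge2$ put $U_t=\bar X_t^1+c_t^1$ and $g_t=2\log t/U_t^2$, so that $A_t=\{s_t^2\le g_t\}$. Arm 2 is pulled in round $t+1$ only on $A_t$, whence
$$s_{L+1}^2\le1+\max_{2\le t\le L}g_t\qquad(L\ge2). \tag{5}$$
The following statements hold almost surely. By the strong law of large numbers,
$$\inf_{t\ge 2}U_t\ge\inf_{m\ge1}\Big(\bar Y_m^1+\sqrt{(2\log2)/m}\Big)>0.$$
So (5) gives $s_t^2=O(\log t)$, and $s_t^1\sim t$. The law of the iterated logarithm then gives $U_t=\frac12+O(\sqrt{(\log t)/t})$, and hence $g_t=8\log t+o(1)$. Since $8\log2>1$, (5) yields
$$s_{L+1}^2\le1+8\log L+o(1)<g_{2L}$$
for all large $L$. For such $L$, either some $A_t$ with $L<t<2L$ occurs, or $s_{2L}^2=s_{L+1}^2$ and $A_{2L}$ occurs. Thus $B_L$ occurs for all large $L$ almost surely, and $P(B_L)\to1$. $\square$

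## 4 FUTURE DIRECTIONS

The union bound counts many strongly overlapping events, so a maximal inequality may reduce the sizes in Table 1 further. When response rates are known to be near 0 or 1, a variance-sensitive inequality could replace Lemma 1. A complete design must also control Type-1 error, which requires a recommendation threshold above one half and is not addressed here.
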